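\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill\ensuremath{\Box}\medskip}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\boxedtext}[2]{\medskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{#1:} \textit{#2}}}\medskip}

\title{Consistent Beliefs of Cournot Agents under Quadratic Demand: Full Cooperation Returns Forever, but Rarely}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract} A group of Cournot agents stays in the grand coalition if it believes that its departure would break the others into sufficiently many coalitions. We ask when this belief is justified in the sense of the equilibrium binding agreements of Ray and Vohra, where coalitions may split but not merge. For $n$ identical agents with a homogeneous good, zero costs and demand $Q=1-p^2$, we prove that the answer never settles as $n$ grows. The set of $n$ for which the grand coalition is stable has positive upper density. Yet its members up to $R$ have reciprocal sum $O((\log\log R)^5)$, and it misses intervals $[A,A^{2.9}]$ with $A$ arbitrarily large. If $m^*(n)$ is the least number of coalitions in a stable structure, then the limit points of $\log m^*(n)/\log n$ fill $[0,2/3]$. The case of linear demand is not settled here.\\

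\noindent\textbf{Keywords} Cournot competition, Coalitional beliefs, Equilibrium binding agreements, Cartel stability

\section{Introduction}

The worth of a group that leaves a cartel depends on how the remaining agents organize themselves. Lekeas \cite{L} showed that, with linear demand and a homogeneous good, $s$ out of $n$ agents will stay if they expect the others to form more than $2(\sqrt{n/s}-1)$ coalitions. Conditions of this kind are known for aggregative games \cite{S} and for probabilistic beliefs \cite{LS,LS2}. For instance, with demand $Q=1-p^2$, the beliefs of \cite{LS} support the grand coalition for all $n\geq205$. In all this work the beliefs are given from outside, and the structure that the deviators fear need not be one that would last.

Ray and Vohra \cite{RV} supplied a consistency requirement. A coalition structure is stable if nobody gains by setting off a chain of splits that ends in another stable structure. For linear Cournot markets with few firms they found that the grand coalition loses its stability and later regains it as $n$ increases. Their concept is studied further in \cite{Ray,Yi,DX}. Other protocols of coalition formation give, for linear demand, one verdict in all large markets. Sequential bargaining leads to a partial cartel \cite{B,RV2}, and bilateral mergers among patient firms lead to monopoly \cite{MPP}. The definition of \cite{RV}, however, is a recursion over all partitions of the agents, and we know of no result that decides whether its cycles continue. This leads to our

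\boxedtext{Basic Question}{In which large markets do consistent beliefs keep the grand coalition together?}

We study the question for the demand $Q=1-p^2$, a member of the family $Q=1-p^b$ used in \cite{AE,LS}. In this market the cycles continue forever, at doubly exponentially growing values of $n$. The reason is that the recursion over partitions is governed by about $\log_3\log n$ numbers, which we call thresholds. Each threshold determines the next one through a packing problem.

Section 2 gives the model, and section 3 expresses stability through the worth function. Section 4 constructs the thresholds. Section 5 proves the three main theorems, and section 6 concludes.

\section{The model}

The agents $N=\{1,\dots,n\}$ produce a homogeneous good at zero cost. Total output $Q\leq1$ sells at the price $\sqrt{1-Q}$. A \emph{structure} $P$ is a partition of $N$ into coalitions, each of which maximizes its joint profit. We discard the degenerate equilibria with zero price. Then the first-order conditions say that every coalition produces $2(1-Q)$, so each of $m=|P|$ coalitions has worth
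\[
v(m)=2(2m+1)^{-3/2}.
\]
A coalition can divide its output, and hence its worth, as it likes. An \emph{agreement} for $P$ is thus a vector $x\geq0$ with $x(S):=\sum_{i\in S}x_i=v(|P|)$ for all $S\in P$.

A structure $P'$ \emph{refines} $P$ if each of its coalitions lies in a coalition of $P$. The refinement is \emph{proper} if $P'\neq P$. In each coalition that splits, one piece is named the \emph{residual} and the others \emph{perpetrators}. Equilibrium binding agreements (EBAs) are defined in \cite{RV} by recursion from finer to coarser structures. An agreement $x$ for $P$ is an EBA if it is not blocked. A pair $(P',x')$ \emph{blocks} it if $P'$ properly refines $P$ and, for some choice of residuals,
\begin{itemize}
\item[(B1)] $x'$ is an EBA for $P'$;
\item[(B2)] some perpetrator $S$, the leader, has $x'_i>x_i$ for all $i\in S$;
\item[(B3)] if one or more of the other perpetrators are merged back with their residuals, the resulting structure has no EBA, and one of its agreements is blocked by $(P',x')$ with one of these perpetrators as leader.
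\end{itemize}
We call $P$ \emph{stable} if it has an EBA. The structure of $n$ singletons is stable, and stability does not depend on the names of the agents. Let $m^*(n)$ be the least number of coalitions in a stable structure, and let
\[
\mathcal E=\{n:\ \text{the grand coalition }\{N\}\text{ is stable}\}.
\]

\section{The worth function}

Write $s(P)$ for the largest size of a coalition of $P$, and put
\[
\nu=n+\tfrac12,\qquad \mu(P)=|P|+\tfrac12,\qquad L(P)=s(P)\mu(P)^{3/2}.
\]
Under equal splitting a member of $T\in P$ receives $1/(\sqrt2\,|T|\,\mu(P)^{3/2})$. So the \emph{load} $L(P)$ is inversely proportional to the lowest payoff.

Ray and Vohra \cite{RV} showed that equal splitting suffices in symmetric games with positive externalities. We prove the form of this reduction that we need.

\begin{proposition}\label{crit}
A structure $P$ is stable iff equal splitting is an EBA for it, and this holds iff
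\begin{equation}\label{eq:crit}
|S|\,\mu(P')^{3/2}\geq|T|\,\mu(P)^{3/2}
\end{equation}
whenever $P'$ is a stable refinement of $P$, $S\in P'$, $T\in P$ and $S\subsetneq T$.
\end{proposition}

\pf We show, by induction from finer to coarser $P$, that an agreement $x$ is an EBA iff $x(S)\geq v(|P'|)$ for every stable refinement $P'$ and every $S\in P'\setminus P$. These inequalities clearly rule out blocking.

Suppose that one of them fails. Choose a violating $S$ that is minimal under inclusion. Then choose a stable refinement $P'\ni S$ with the fewest coalitions, so that $x(S)<v(|P'|)$. Take an EBA for $P'$, and replace its coordinates in $S$ by $x_i+(v(|P'|)-x(S))/|S|$. The result $x'$ is an EBA by the induction hypothesis, since the inequalities for proper subsets of $S$ hold by minimality. Comparison with the structure of singletons shows that all coordinates of $x'$ are positive.

Choose residuals so that $S$ is a perpetrator. Then (B1) and (B2) hold. A structure as in (B3) contains $S$ and has fewer coalitions than $P'$, so it is not stable. It has an agreement that pays zero to one of the merged perpetrators. By induction on the number of merged perpetrators, $(P',x')$ blocks that agreement. Hence $(P',x')$ blocks $x$.

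The EBAs for $P$ therefore form a convex set that is invariant under permutations within coalitions. If it is non-empty it contains the equal split, for which the inequalities are (\ref{eq:crit}). \qed

For $P=\{N\}$ we obtain the counterpart of the bound in \cite{L}.

\boxedtext{Answer 1}{The grand coalition is stable iff, in every stable structure, each coalition of size $s$ faces at least $\frac32((n/s)^{2/3}-1)$ other coalitions.}

To use this we must locate the stable structures. If $s(P)\geq2$, let $P^-$ be obtained from $P$ by making one member of a largest coalition a singleton. Three facts will be used repeatedly.
\begin{itemize}
\item[(F1)] An unstable $P$ has a stable proper refinement $Z$ with $\mu(Z)^{3/2}<L(P)$.
\item[(F2)] If $P$ and $Z$ are stable and $Z$ refines $P^-$, then $L(P)\leq\mu(Z)^{3/2}$.
\item[(F3)] If $s(P)\geq2$ and $L(P)\leq M^{3/2}$, then $\mu(P)<M^3/\nu^2$ and $s(P)>(\nu/M)^3$.
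\end{itemize}
The first two follow from (\ref{eq:crit}), and the third from $s(P)\mu(P)>\nu$.

\section{The thresholds}

We call $M$ a \emph{threshold} if some stable structure has $\mu=M$, and every stable $P$ with $\mu(P)<M$ belongs to
\[
\mathcal G(M)=\{P:\ s(P)\geq2,\ L(P)\leq M^{3/2}\}.
\]
By (F2), $\nu$ is a threshold. By (F3), a threshold has a gap below it: no stable structure has $M^3/\nu^2\leq\mu<M$.

Given $M$, let $\mu_t$ be the largest element of $\mathbb Z+\frac12$ that is at most $Mt^{-2/3}$. Let $P[u]$ be obtained by cutting each coalition of $P$ into pieces of size $u$ and at most one smaller piece. It has the fewest coalitions among the refinements of $P$ with all sizes at most $u$. We say that $P$ is \emph{$t$-rigid} if
\begin{equation}\label{eq:rigid}
s(P)=t\geq2,\qquad \mu(P)=\mu_t,\qquad \mu(P[u])>\mu_u\quad(2\leq u<t).
\end{equation}
It is \emph{almost $t$-rigid} if this holds with $\mu(P[u])\geq\mu_u$ in the last condition.

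\begin{lemma}\label{rigid}
Let $M$ be a threshold. Rigid structures are stable, and every member of $\mathcal G(M)$ has a rigid refinement. If $P$ is stable and $\mu(P)<M$, then $P$ is almost rigid or $P^-$ has a rigid refinement.
\end{lemma}

\pf The rigid structures are exactly the members of $\mathcal G(M)$ with no proper refinement in $\mathcal G(M)$. So every member has a rigid refinement. If a rigid structure were unstable, (F1) would give it a stable proper refinement with $\mu<M$, which would lie in $\mathcal G(M)$.

For the last claim, note that $P\in\mathcal G(M)$, and put $t=s(P)$. If $\mu(P)<\mu_t$, then $P^-\in\mathcal G(M)$. If $\mu(P[u])<\mu_u$ for some $2\leq u<t$, then $P^-[u]\in\mathcal G(M)$. \qed

From now on $n$ is sufficiently large. The first step down from $\nu$ involves small coalitions and needs a direct calculation.

\begin{proposition}\label{first}
For $M=\nu$, the number $\mu_7$ is a threshold.
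\end{proposition}

\pf An almost $t$-rigid $P$ with $t\geq3$ has $\mu_2\leq\mu(P[2])\leq(\nu+\mu_t)/2$. Hence $t^{-2/3}\geq2^{1/3}-1-o(1)>1/4$, and $t\leq7$. We prove below the following claim.

\smallskip\noindent\emph{If $2\leq\ell\leq6$ and $L(P)\leq\nu^{3/2}/\ell$, then $P^-$ has a $t$-rigid refinement with $t>\ell$.}\smallskip

Applied to $\{N\}$ with $\ell=6$, the claim gives a $7$-rigid structure. Now let $P$ be stable with $\mu(P)<\mu_7$. It is not almost rigid, so $P^-$ has an $\ell$-rigid refinement. Take $\ell$ maximal. By (F2), $L(P)\leq\mu_\ell^{3/2}\leq\nu^{3/2}/\ell$, and the claim forces $\ell=7$. The proposition follows.

To prove the claim put $s=s(P)$ and $a=\mu(P)/\nu$. Then $a\leq(\ell s)^{-2/3}$, and $s>\ell^2$ by (F3). We measure counts in units of $\nu$ and suppress rounding errors $O(1/n)$, since all final inequalities have fixed margins. Inside the coalitions of $P^-$ we choose disjoint pieces, $f_i$ of size $i$ for $2\leq i\leq t$, and make everyone else a singleton. The resulting structure $Z$ has
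\[
\mu(Z[u])=(1-e_u)\nu,\qquad e_u=\sum_if_i\,(i-\lceil i/u\rceil).
\]
Put $d_u=1-u^{-2/3}$, so that
\[
(d_2,\dots,d_7)\approx(0.37004,\ 0.51925,\ 0.60315,\ 0.65800,\ 0.69715,\ 0.72672).
\]
It suffices to achieve $e_t>d_t$ and $e_u<d_u$ for $2\leq u<t$. Then $Z\in\mathcal G(\nu)$, and all its rigid refinements are $t$-rigid.

\emph{Case $\ell=2$, $t=3$.} Here $a\leq0.2155$. The pieces of $P^-[3]$ have $e_3\geq\frac23(1-a)>0.52$ and include at least $(1-2a)/3>0.18$ triples. Choose them in order of decreasing size until $e_3=0.52$. Then $e_2=e_3-f_3<0.34$.

\emph{Case $\ell\in\{3,4\}$, $t=5$.} Here $s\geq10$ and $a\leq0.1036$. The pieces of $P^-[5]$ have $e_5\geq0.8(1-a)>0.7$. Let $a_r$ count those of size $r\leq4$, so $\sum a_r\leq a$. Choose pieces in order of decreasing size until $e_5=0.6585$. Then $f_5\geq0.11$ and
\[
e_4=e_5-f_5<0.55,\qquad e_2=\frac{e_5+f_2+f_4}2,\qquad e_3=\frac{3e_5+f_2+2f_3-f_4}4 .
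\]
If only fives are chosen we are done. Otherwise
\[
D:=f_2+2f_3+3f_4=0.8\sum ra_r-0.1415\leq1.6a+0.8a_3+1.6a_4-0.1415 .
\]
If $f_2=0$, then $f_2+f_4\leq D/3<0.064$. If $f_2>0$, then $f_2+f_4=D-2a_3-2a_4<0.025$. Thus $e_2<0.362$.

Next, $f_2+2f_3-f_4$ is either negative or equal to $D-4a_4\leq1.6a+0.8a_3-0.1415$. If $s\geq11$, then $a_3\leq a\leq0.0973$. If $s=10$, a coalition with remainder $3$ has size at most $8$, so $2a_3\leq10a-1\leq0.036$. In both cases the bound is below $0.093$, and $e_3<0.518$.

\emph{Case $\ell\in\{5,6\}$, $t=7$.} Here $s\geq26$, $a<0.04$ and $sa\leq(s/25)^{1/3}\leq1+(s-25)/75$. So the count of coalitions of size at most $4$ is at most $(sa-1)/(s-4)<1/75$.

First choose $1/80$ fives anywhere. Cut what is left of each coalition into sevens and a remainder, and take a five from each remainder of $5$ or $6$. Relative to $6/7$ per agent, a five lowers $e_7$ by $2/7$ and a singleton lowers it by $6/7$. A remainder of $4$ therefore costs $24/7$, and any other remainder at most $18/7$.

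In coalitions with remainder $4$ and at least one seven, replace $7+4$ by $5+5+1$, which gains $2$. Stop after $0.01$ replacements, or when none is possible. In the latter case at most $1/75+1/80$ remainders of $4$ survive. Hence
\[
e_7\geq\tfrac67-\tfrac27\cdot\tfrac1{80}-\max\left\{\tfrac{24}7a-0.02,\ \tfrac{18}7a+\tfrac67\left(\tfrac1{75}+\tfrac1{80}\right)\right\}>0.728 .
\]
Also $e_7\leq6/7$ and $0.0125\leq f_5\leq0.0625$. Reduce $f_5$ and $f_7$ in proportion until $e_7=0.727$, which leaves $f_5\geq0.0106$. Now $e_2=e_7/2<0.364$, $e_3=(2e_7+f_5)/3<0.506$, $e_4=(5e_7-2f_5)/6<0.6025$, and $e_5=e_6=(5e_7+4f_5)/6<0.648$. \qed

The later steps involve large coalitions, which we describe by their size distribution. A \emph{profile} is a non-increasing $F:[0,\infty)\to[0,1]$ that vanishes on $[1,\infty)$. Put $\bar F=\int_0^1F$ and $\Phi_F(z)=1+\sum_{i\geq1}F(iz)$, and define the constants
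\begin{equation}\label{eq:Lambda}
\Lambda=\inf\{\bar F:\ \Phi_F(z)\geq z^{-2/3}\text{ for all }0<z\leq1\},\qquad\kappa=\Lambda^{-3}.
\end{equation}
A \emph{$t$-profile} has the form $F(z)=\Pr(\sigma>zt)$ for a random $\sigma\in\{1,\dots,t\}$. Then $\bar F=\mathbb E\sigma/t$ and $\Phi_F(z)=\mathbb E\lceil\sigma/(zt)\rceil$. It is \emph{feasible} if $\Phi_F(u/t)\geq(t/u)^{2/3}$ for all integers $2\leq u<t$. Let $\Lambda_t$ be the least $\bar F$ of a feasible $t$-profile, and put $V(t)=t^{1/3}\Lambda_t$.

\begin{lemma}\label{lp}
(i) The profile $F^\circ(z)=\min\{0.59,\,1.48(1-z)\}$, $z\leq1$, satisfies the constraints in (\ref{eq:Lambda}). Moreover $0.41259<\Lambda<0.4724$, so $9.48<\kappa<14.24$.

\noindent(ii) $\Lambda_t\leq\Lambda+1/t$ for all $t$, and $\Lambda_t\geq\Lambda-5/t$ for $t\geq420$.
\end{lemma}

\pf (i) On each interval $[\frac1{j+1},\frac1j]$ the function $\Phi_{F^\circ}$ is concave, while $z^{-2/3}$ is convex. So it suffices to check $z=1/j$. For $j=1,2,3,4$ the values $1$, $1.59$, $2.083\ldots$, $2.55$ are at least $j^{2/3}$. The integral of $F^\circ$ is $0.47239\ldots$. For $j\geq5$ the trapezoid rule, with one kink, gives
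\[
\Phi_{F^\circ}(1/j)\geq1+0.47239j-\frac{0.59}2-\frac{1.48}{8j}\geq0.47239j+0.668>j^{2/3},
\]
because $\max_{y>0}(y^{2/3}-cy)=4/(27c^2)$. For the lower bound, note that $\Phi_F=1+F$ on $[\frac12,1]$, and use
\begin{equation}\label{eq:mean}
\bar F\geq\tfrac12F(\tfrac12)+\int_{1/2}^1F,\qquad\int_{1/2}^1(z^{-2/3}-1)\,dz=0.118898\ldots
\end{equation}

(ii) Discretizing a profile $F$ by $\Pr(\sigma>j)=F(j/t)$, $1\leq j<t$, gives the upper bound. Conversely, let $F$ be a feasible $t$-profile with $t\geq420$. For $\frac1{15}\leq z\leq1$, rounding $zt$ up gives
\begin{equation}\label{eq:round}
\Phi_F(z)\geq(z+1/t)^{-2/3}\geq z^{-2/3}-\tfrac2{3t}z^{-5/3}.
\end{equation}
In particular
\begin{equation}\label{eq:tail}
F(z)\geq z^{-2/3}-1-0.0051\qquad(\tfrac12\leq z\leq1).
\end{equation}
By (\ref{eq:mean}), $\bar F>0.407$. Hence $\Phi_F(z)\geq\bar F/z>z^{-2/3}$ for $z<\frac1{15}$.

Mix $F$ with the indicator of $[0,1)$, giving the latter weight $7/t$. This raises $\bar F$ by less than $5/t$. By (\ref{eq:round}), the mixture satisfies the constraints in (\ref{eq:Lambda}) provided that $7(\lceil y\rceil-y^{2/3})\geq\frac23y^{5/3}$ for $1<y\leq15$. On $(1,2]$ it is enough to check $y=2$. On $[2,15]$ it is enough that the concave function $10.5(y^{1/3}-1)-y$ is positive at both ends. \qed

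Until the end of this section, $M$ is a threshold with
\begin{equation}\label{eq:range}
49\leq X:=(\nu/M)^3\leq2n^{2/5}.
\end{equation}
Asymptotic estimates are uniform in this range. We have $Mt^{-2/3}=(\nu/X)(t/X)^{-2/3}$ and $X=o(\nu/X)$. Put $t'=\lceil5X\rceil\leq5.03X$.

\begin{lemma}\label{exist}
(i) There is a $t'$-rigid structure with at least $0.13\,\nu/X$ singletons.

\noindent(ii) If $5X\leq t\leq16X$ and $\nu\geq MV(t)+10t$, then there is a $t$-rigid structure.

\noindent(iii) If $t\geq9X$ and there is a $t$-rigid structure, then
\[
\nu\geq MV(t)+\tfrac12X\,(Mt^{-2/3}-\mu_t).
\]
\end{lemma}

\pf Let $5X\leq t\leq16X$ and $m=\mu_t-\frac12$. Let $F$ be a feasible $t$-profile with $F(1/t)\leq1-4/m$. Put $b_j=\lceil(\mu_t+1)F(j/t)\rceil+1\leq m$ for $1\leq j<t$. Take $m$ non-empty groups of size at most $t$, of which $b_j$ have size above $j$. For $2\leq u<t$,
\[
\mu_t+\sum_{i\geq1,\ iu<t}b_{iu}\geq(\mu_t+1)\Phi_F(u/t)>Mu^{-2/3}.
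\]
So the groups satisfy (\ref{eq:rigid}), and they still do if we enlarge them without exceeding size $t$. Their total size is at most $Mt^{1/3}\bar F+3t$. Since $mt\geq(5^{1/3}-o(1))n$, we get a $t$-rigid structure whenever this bound is at most $n$.

For (i), take the discretization of $F^\circ$. It has $\bar F<0.4765$, and so
\begin{equation}\label{eq:82}
MV(t')\leq M{t'}^{1/3}\bar F<0.82\,\nu .
\end{equation}
Since $0.59\cdot5^{1/3}>1$, we need only enlarge groups that are not singletons. This keeps $(0.41-o(1))m>0.13\,\nu/X$ singletons.

For (ii), mix an optimal $t$-profile with the discretization of $F^\circ$, giving the latter weight $10/m$. Then $F(1/t)\leq1-4/m$, and the total size is at most $MV(t)+9t\leq n$.

For (iii), put $b_0=\mu_t$, and for $j\geq1$ let $b_j$ count the coalitions of size above $j$. This sequence is non-increasing, has sum $\nu$, and satisfies $\sum_{i\geq0}b_{iu}\geq Mu^{-2/3}$ for $2\leq u<t$. Let $F'$ be an optimal $t'$-profile and $b'_j=M{t'}^{-2/3}F'(j/t')$. This sequence satisfies the same inequalities, and its sum is below $0.82\nu$ by (\ref{eq:82}). Choose $w\in[0,1]$ with $(1-w)b_0+wb'_0=Mt^{-2/3}$. Dividing $(1-w)b+wb'$ by its first term gives a feasible $t$-profile. Hence $MV(t)\leq(1-0.18w)\nu$. Finally $w\geq(Mt^{-2/3}-\mu_t)/b'_0$, and $b'_0\leq\nu/(2.9X)$. \qed

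Singletons matter because a structure with many of them can be reached from every sufficiently coarse structure.

\begin{lemma}\label{pack}
If $Z$ has at least $s(Z)|P|$ singletons, then some relabelling of $Z$ refines $P$.
\end{lemma}

\pf Place the non-singleton coalitions of $Z$ one by one inside the coalitions of $P$. If one of them did not fit, fewer than $s(Z)|P|$ places would be free. This is impossible, since all the singletons are still unplaced. The singletons then fill the remaining places. \qed

We can now pass from one threshold to the next.

\begin{proposition}\label{next}
Let the threshold $M$ satisfy (\ref{eq:range}), and let $t^*$ be the largest $t$ for which a $t$-rigid structure exists. Then $\kappa X-9\leq t^*\leq\kappa X+37$, and $\mu_{t^*}$ is a threshold.
\end{proposition}

\pf \emph{Step 1: the size of $t^*$.} By Lemma \ref{lp}, for any real $X\geq49$,
\begin{equation}\label{eq:default}
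t=\lfloor\kappa X\rfloor-8\quad\Longrightarrow\quad V(t)^3\leq X-8\Lambda^3+3\Lambda^2+0.004\leq X-0.04 .
\end{equation}
For this $t$ we have $MV(t)\leq\nu-\nu/(75X)$, so Lemma \ref{exist}(ii) gives $t^*\geq\kappa X-9$. Lemma \ref{exist}(iii) gives $X\geq V(t^*)^3\geq\Lambda^3t^*-15\Lambda^2$, which is the upper bound. In particular $9.29X\leq t^*\leq15X$.

\emph{Step 2: the profile of an almost $t$-rigid $P$ with $t\geq t^*$.} For $u=\lceil3X\rceil$ we have $\mu_t+n/u\geq\mu(P[u])\geq\mu_u\geq0.47\,\nu/X$. Hence $\mu_t\geq0.13\,\nu/X$, and $t=O(X)=o(\mu_t)$.

Let $F$ be the $t$-profile of the size of a uniformly random coalition of $P$. Since $\Phi_F(u/t)=|P[u]|/|P|$ for all $u$, it is feasible up to a factor $1-o(1)$. As $t\geq455$, the derivation of (\ref{eq:tail}) has room for this error, and (\ref{eq:tail}) holds. Also
\begin{equation}\label{eq:476}
\bar F=\frac n{t|P|}=(1+o(1))(X/t)^{1/3}<0.476 .
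\end{equation}

\emph{Step 3: if such a $P$ is stable, then it is rigid, and so $t=t^*$.} Otherwise take the least $u$ with $2\leq u<t$ and $\mu(P[u])=\mu_u$. Then $P[u]$ is $u$-rigid, hence stable. Write the size of a coalition of $P$ as $s=iu+r$ with $1\leq r\leq u$. If $i\geq1$, then (\ref{eq:crit}) gives $r\mu_u^{3/2}\geq s\mu_t^{3/2}$. Since $u\mu_u^{3/2}<t(\mu_t+1)^{3/2}$, we get
\[
r/u\geq s/t-2/\mu_t ,
\]
which is also true for $i=0$. For $s=t$ it forces $r=u$, because $u=o(\mu_t)$. So $j=t/u\geq2$ is an integer, and
\begin{equation}\label{eq:tight}
\Phi_F(1/j)=(1+o(1))j^{2/3}.
\end{equation}
We show that no value of $j$ is possible.

Let $j\leq5$. From $js/t=i+r/u$ we get $(j-1)s/t\geq i-o(1)$. Averaging over the coalitions gives $\bar F\geq(j^{2/3}-1)/(j-1)-o(1)>0.48$, against (\ref{eq:476}).

Let $j\geq8$. Since $F$ is non-increasing,
\[
\Phi_F(1/j)\geq2\Phi_F(2/j)-1\geq(2^{1/3}-\tfrac14-o(1))j^{2/3}>1.009\,j^{2/3},
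\]
against (\ref{eq:tight}).

Let $j\in\{6,7\}$. Then $\Phi_F(1/j)\geq\Phi_F(2/j)+2F(1/2)+F(5/j)$. By (\ref{eq:tail}) this exceeds $3.36$ for $j=6$ and $3.71$ for $j=7$. But $6^{2/3}<3.31$ and $7^{2/3}<3.66$, again contradicting (\ref{eq:tight}).

\emph{Step 4: some $t^*$-rigid structure has at least $0.04\,\nu/X$ singletons.} In a $t^*$-rigid structure, replace two sizes $s,s'\geq2$ with $s+s'-1\leq t^*$ by the sizes $1$ and $s+s'-1$. This preserves rigidity, because $\lceil s/u\rceil=1+\lfloor(s-1)/u\rfloor$ and the floor is superadditive. Repeat as long as possible. At the end at most one non-singleton has size at most $t^*/2$. If $\phi$ is the proportion of singletons, then (\ref{eq:mean}), (\ref{eq:tail}) and (\ref{eq:476}) give $0.476>(1-\phi)/2+0.116-o(1)$. So $\phi>1/4$, and the claim follows from $t^*\leq15X$.

\emph{Step 5: $\mu_{t^*}$ is a threshold.} Let $P$ be stable with $\mu(P)<\mu_{t^*}$. By Step 3 it is not almost rigid. So $P^-$ has a rigid refinement, which has $\mu<\nu/X$ by (F3). By (F2) and (F3), $\mu(P)<\nu/X^3$.

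It follows that $t'|P^-|\leq5.03\,\nu/X^2+O(X)<0.13\,\nu/X$. By Lemma \ref{pack}, a copy of the structure in Lemma \ref{exist}(i) refines $P^-$. Now (F2) and (F3) improve our bound to $\mu(P)<\nu/(25X^3)$.

Hence $t^*|P^-|\leq0.6\,\nu/X^2+O(X)<0.04\,\nu/X$, and a copy of the structure of Step 4 refines $P^-$. By (F2), $L(P)\leq\mu_{t^*}^{3/2}$. \qed

\section{The grand coalition}

Start from $M_0=\nu$, apply Proposition \ref{first} with $t_1=7$, and then apply Proposition \ref{next} repeatedly. We obtain integers $t_j$ and thresholds $M_j$, where $M_j$ is $M_{j-1}t_j^{-2/3}$ rounded down to $\mathbb Z+\frac12$. Summing the rounding errors gives
\begin{equation}\label{eq:M}
\nu Y_j^{-1/3}-2<M_j\leq\nu Y_j^{-1/3},\qquad\text{where }Y_j=(t_1\cdots t_j)^2 .
\end{equation}
We stop at the first $k$ with $Y_k>n^{2/5}$, and put $Y(n)=Y_k$. For $1\leq j<k$, (\ref{eq:M}) gives $Y_j\leq(\nu/M_j)^3\leq Y_j+o(1)$. So (\ref{eq:range}) holds at each step, and
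\begin{equation}\label{eq:adm}
t_1=7,\qquad|t_{j+1}-\kappa Y_j|\leq40 .
\end{equation}
We call $(t_1,\dots,t_k)$ the \emph{sequence of $n$}, and we call any integer sequence satisfying (\ref{eq:adm}) \emph{admissible}.

\begin{theorem}\label{main}
Let $n$ be sufficiently large and $Y=Y(n)$.

\noindent(i) If $3.5Y\leq n\leq3.8Y$, then the grand coalition is stable.

\noindent(ii) If $n\leq3.3Y$, then it is not stable, and $m^*(n)=(1+o(1))nY^{-1/3}$.

\noindent(iii) If $n\geq16Y$, then it is not stable, and $m^*(n)=\Theta(n/Y)$.

\noindent For all $n$, $m^*(n)=O(n^{2/3})$.
\end{theorem}

\pf Put $M=M_k$ and $X=(\nu/M)^3$. Since $Y=O(n^{6/5})$, (\ref{eq:M}) gives $X=(1+o(1))Y$ and $M^{3/2}=(1+o(1))n\sqrt{n/Y}$. A structure with $m$ coalitions has load at least $n(m+\frac12)^{3/2}/m$, which increases with $m$. The grand coalition has load $(1.837\ldots)n$, and every other structure has load above $1.976n$.

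(i) Here $1.86n<M^{3/2}<1.96n$. So $\{N\}$ is the only member of $\mathcal G(M)$, and it is stable by Lemma \ref{rigid}.

(ii) Here $M^{3/2}<1.83n$. So $\mathcal G(M)$ is empty and $m^*(n)=M-\frac12>1$.

(iii) Rigid structures have $\mu<\nu/X=O(n^{3/5})$, while every load exceeds $n$. By (F2), $P$ is therefore unstable whenever $P^-$ has a refinement in $\mathcal G(M)$. This applies to the grand coalition, since $L(\{N\}^-)<3.96n<M^{3/2}$. As $\mathcal G(M)$ is non-empty, we also get $m^*(n)<\nu/X$.

For the lower bound, let $|P|+2\leq0.1\,\nu/X$ and $u=\lceil3X\rceil$. Then $\mu(P^-[u])\leq0.44\,\nu/X<Mu^{-2/3}$. So $P^-[u]\in\mathcal G(M)$, and $P$ is unstable. Together with $m^*(n)\geq1$ this proves (iii).

The last claim follows from (iii) if $n\geq16Y$, and from $m^*(n)<M$ otherwise. \qed

\boxedtext{Answer 2}{A large market can cooperate fully only if $n$ is within a bounded factor of $(t_1\cdots t_k)^2$.}

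Such $n$ are rare.

\begin{theorem}\label{rare}
We have $\sum_{n\in\mathcal E,\,n\leq R}1/n=O((\log\log R)^5)$. Moreover, $\mathcal E$ misses intervals $[A,A^{2.9}]$ with $A$ arbitrarily large. In particular, $\mathcal E$ has logarithmic density zero and lower density zero.
\end{theorem}

\pf For an admissible sequence put $y_j=\log(\kappa Y_j)$, with natural logarithms. By (\ref{eq:adm}), $|y_{j+1}-3y_j|\leq10/Y_j$. Summing, we get
\begin{equation}\label{eq:y}
|3^{j-l}y_l-y_j|\leq4/Y_j\qquad(l\geq j).
\end{equation}
Since $y_1=\log(49\kappa)>6.14$, the case $j=1$ gives
\begin{equation}\label{eq:y1}
0.986\leq\frac{y_l}{3^{l-1}y_1}\leq1.014 .
\end{equation}
By Theorem \ref{main}, a large $n\in\mathcal E$ whose sequence has length $k$ satisfies $\log n=y_k+O(1)$. The gaps now follow from (\ref{eq:y1}), because $3\cdot0.986/1.014>2.9$.

Given $k\geq2$, let $j=\lceil\log_3k\rceil$. By (\ref{eq:y1}), $\kappa Y_j\geq e^{2k}$. So (\ref{eq:y}) gives $y_k=3^{k-j}y_j+O(1)$. There are at most $81^{j-1}\leq k^4$ admissible choices of $(t_1,\dots,t_j)$. Each confines $\log n$ to an interval of bounded length, and so contributes $O(1)$ to the sum. Finally, $k=O(\log\log R)$. \qed

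It remains to show that case (i) of Theorem \ref{main} occurs. This is not automatic. The integers $t_j$ may depend on $n$ through rounding, and a change of one unit in an early $t_j$ moves $Y(n)$ by a large factor. The window $[3.5Y,3.8Y]$ might thus move away whenever $n$ approaches it. We exclude this by choosing $n$ so that rounding works against any increase of the early $t_j$.

\begin{proposition}\label{steer}
Fix $\theta\in(\frac25,\frac65)$ and $c>0$. There is a sequence of numbers $W\to\infty$ such that at least $W/10^4$ integers $n\in[W,1.05W]$ satisfy $Y(n)=(1+o(1))cW^\theta$.
\end{proposition}

\pf Let $J$ be large. We consider admissible sequences $\tau=(t_1,\dots,t_J)$, ordered lexicographically. Let $H$ be the least value of $Y_J$ among them. By (\ref{eq:y1}), all of them have $Y_J\leq H^{1.1}$, and so $t_j\leq H^{0.55}$. Choose the integer $h$ with $H^{2/3}\leq3^h<3H^{2/3}$, and define $W(\tau)$ by
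\[
\log\big(\kappa c\,W(\tau)^\theta\big)=3^hy_J .
\]
Then $\log W(\tau)\geq H^{2/3}$, so the sequence of any $n\geq W(\tau)$ has more than $J$ terms.

Suppose that $n\in[W(\tau),1.05W(\tau)]$ and that its sequence begins with $\tau$. By (\ref{eq:y}), every admissible continuation of $\tau$ has $Y_{J+h}=(1+o(1))cW(\tau)^\theta>n^{2/5}$ and $Y_{J+h-1}=O(n^{\theta/3})<n^{2/5}$. So $Y(n)$ has the required value. It is therefore enough to find one $\tau$ with many such $n$.

\emph{Choice of $\tau$.} Suppose that $\tau'>\tau$, and that they first differ in place $j$. Then $y'_j-y_j\geq1/t_j$. By (\ref{eq:y}) and $Y_j\geq49t_j^2$, we get $y'_J-y_J\geq1/(2t_j)$. So $\log(W(\tau')/W(\tau))\geq H^{0.1}$, and in particular
\begin{equation}\label{eq:sep}
W(\tau')\geq H^3W(\tau).
\end{equation}
Call $\tau$ \emph{safe} if
\[
g_j:=Y_{j-1}^{1/3}-V(t_j)\geq H^2/W(\tau)\qquad(2\leq j\leq J).
\]
By (\ref{eq:default}), the \emph{default} choice $t_j=\lfloor\kappa Y_{j-1}\rfloor-8$ has $g_j\geq Y_{j-1}^{-2/3}/75$, so it always meets this condition. Hence safe sequences exist. Let $\tau$ be the largest one, and put $W=W(\tau)$.

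\emph{Choice of $n$.} Let $M_1$ run through $\mathbb Z+\frac12$, and let $n$ be the least integer with $\nu\geq7^{2/3}M_1$. Then $M_1$ is the threshold that Proposition \ref{first} assigns to $n$. More than $0.013W$ consecutive values of $M_1$ give $n\in[W,1.05W]$. Define $M_2,\dots,M_J$ from $M_1$ by rounding as before, using the terms of $\tau$.

For $2\leq j\leq J$, and each of the at most $81$ integers $t$ with $|t-\kappa Y_{j-1}|\leq40$, let $\delta_j(t)$ be the fractional part of $M_{j-1}t^{-2/3}-\frac12$. Call $n$ \emph{good} if, for all these $j$ and $t$,
\begin{equation}\label{eq:good}
\nu-7^{2/3}M_1<\tfrac1{10},\qquad\delta_2(t)\geq\tfrac1{200},\qquad\delta_j(t)\geq5Y_{j-1}^{-2/3}\quad(j\geq3).
\end{equation}

We count the good $n$ using two classical facts. Positive real cube roots of rationals with pairwise irrational ratios are linearly independent over $\mathbb Q$ \cite{Be}. If $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q$, then the multiples of $(\alpha_1,\dots,\alpha_d)$ are equidistributed modulo $1$ \cite{KN}.

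For $j=2$ the integers $t$ lie in $[424,738]$, so $7t$ is never a cube. If $t$ is not a cube, then $1,7^{2/3},t^{-2/3}$ are independent. At most one of our $t$ is a cube, and it excludes at most one residue class of $M_1-\frac12$ modulo $t^{2/3}\geq64$. So the first two conditions in (\ref{eq:good}) hold for a proportion at least $\frac1{10}(1-\frac{81}{200}-\frac1{64})-o(1)>0.05$ of the values of $M_1$.

For $j\geq3$, each $t$ excludes a proportion at most $(1+o(1))(5Y_{j-1}^{-2/3}+t^{-2/3})\leq6Y_{j-1}^{-2/3}$ of the values of $M_{j-1}$. Each value of $M_i$ comes from $\lfloor t_i^{2/3}\rfloor$ or $\lceil t_i^{2/3}\rceil$ values of $M_{i-1}$. So, apart from the two ends of the range, the numbers of $M_1$ behind different values of $M_{j-1}$ differ by a factor less than $2$. Since $Y_2\geq49\cdot424^2$, the proportion of $M_1$ excluded in this way is at most $2\cdot81\cdot6\sum_{i\geq2}Y_i^{-2/3}+o(1)<0.03$. Hence more than $W/10^4$ values of $n$ are good.

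\emph{The sequence of a good $n$ begins with $\tau$.} Suppose that it agrees with $\tau$ before place $j$, where $2\leq j\leq J$, and has the term $t$ in place $j$. Put $M=M_{j-1}$ and $Y=Y_{j-1}$. By (\ref{eq:M}) and safety, $\nu-MV(t_j)\geq Mg_j\geq10t_j$. So $t\geq t_j$ by Lemma \ref{exist}(ii). On the other hand, Lemma \ref{exist}(iii) gives
\[
M\big(Y^{1/3}-V(t)\big)\geq\tfrac12Y\delta_j(t)-(\nu-MY^{1/3}).
\]
By (\ref{eq:good}) and (\ref{eq:M}), the right side is at least $\frac{49}{400}-\frac1{10}$ if $j=2$, and at least $\frac52Y^{1/3}-2Y^{1/3}$ if $j\geq3$. Thus $Y^{1/3}-V(t)\geq0.02/n$.

If $t>t_j$, complete $(t_1,\dots,t_{j-1},t)$ by default choices to a sequence $\tau'>\tau$. By (\ref{eq:sep}) this sequence is safe, contrary to the choice of $\tau$. Hence $t=t_j$. \qed

\begin{theorem}\label{often}
The set $\mathcal E$ has positive upper density. In particular, the grand coalition is stable for infinitely many $n$. The set of limit points of $\log m^*(n)/\log n$ is $[0,\frac23]$.
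\end{theorem}

\pf Proposition \ref{steer} with $\theta=1$ and $c=1/3.55$ gives at least $W/10^4$ integers $n\leq1.05W$ that satisfy Theorem \ref{main}(i).

For $\frac25<\theta<1$ the proposition gives integers that satisfy Theorem \ref{main}(iii), with $m^*(n)=\Theta(n^{1-\theta})$. For $1<\theta<\frac65$ it gives integers that satisfy Theorem \ref{main}(ii), with $m^*(n)=\Theta(n^{1-\theta/3})$. These exponents cover $(0,\frac35)\cup(\frac35,\frac23)$. The set of limit points is closed, and $1\leq m^*(n)=O(n^{2/3})$. \qed

\boxedtext{Answer 3}{Under the demand $Q=1-p^2$, full cooperation returns forever as the market grows, but only on a set of sizes of logarithmic density zero.}

\section{Conclusions}

We replaced given beliefs about the outsiders by the consistent beliefs of Ray and Vohra, in a symmetric Cournot market with zero costs and demand $Q=1-p^2$. There is then no market size beyond which the grand coalition always holds, and none beyond which it always breaks. Industry profit $mv(m)$ decreases with the number $m$ of coalitions and has order $m^{-1/2}$. So the best stable structure earns the monopoly profit for infinitely many $n$, and only a fraction $n^{-1/3+o(1)}$ of it for infinitely many others.

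We have not proved the corresponding statement for linear demand, which is the case treated in \cite{L,RV}, nor for differentiated goods. Our argument uses the curvature of demand in Step 5 of Proposition \ref{next}, where the singletons available outnumber those needed by a factor of order $X$. With linear demand the two counts have the same order, and a finer packing argument would be required.

\end{document}
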